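\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\lpsi}{\underline{\psi}}

\title{The minimax delay of network online change point detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent Bernoulli networks on $n$ nodes, with edge probabilities at most $\rho$, arrive one at a time. After an unknown time $\Delta$ their mean changes by a matrix of rank $r$ and Frobenius norm $\kappa_0 n\rho$. Let $\alpha$ bound the probability of ever raising a false alarm, and let $L=\log(\Delta/\alpha)$. We give a polynomial-time procedure, whose only tuning parameter is $\alpha$, such that with probability at least $1-\alpha$,
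\[
\mbox{detection delay}\;\lesssim\;1+\frac{\min\{r,\sqrt L\}+L/n}{\kappa_0^2n\rho},
\]
provided that $\Delta$ exceeds a multiple of the right-hand side. Yu, Madrid Padilla, Wang and Rinaldo (2021) obtained the numerator $rL$, and their condition $n\rho\ge\log n$ is not needed here. We prove a lower bound that matches ours up to an absolute constant when $\kappa_0^2\min\{r,\log n\}$ is small. Larger jumps follow a different law. For fixed $\alpha$ and $\kappa_0^{-2}\le r\le\frac12\log n$, the minimax numerator is $\min\{(r/\kappa_0)^{2/3},\sqrt L\}+\sqrt{rL/n}+L/n$ up to a power of $\log r$, and is attained by exhaustive search.
\end{abstract}

\section{Introduction}

Suppose that independent adjacency matrices $A(1),A(2),\ldots$ are revealed sequentially, and that their common mean is replaced by another one after an unknown time $\Delta$. Neither mean is known. We wish to raise an alarm soon after $\Delta$, and to keep below $\alpha$ the probability of ever raising one when nothing changes. This is a basic model for the surveillance of communication, trading or contact networks.

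Sequential detection goes back to Page (1954) and Lorden (1971). High-dimensional mean changes are treated by Chen et al.\ (2022) and Moen (2025), and general composite models by Saha and Ramdas (2026). For networks, the retrospective problem is studied by Bhattacharyya et al.\ (2020), Wang et al.\ (2021), Enikeeva and Klopp (2021) and Fan et al.\ (2025). The work closest to ours is Yu et al.\ (2021). In the notation of the abstract, their main theorem gives a polynomial-time procedure with delay of order $rL/(\kappa_0^2n\rho)$. For block models they reduce the numerator to $(r^2/n+\log r)L$ by an NP-hard search.

These bounds multiply a dimension by $L$, and we show that this is avoidable. For example, if $r\asymp\sqrt n$ and $\Delta/\alpha$ is polynomial in $n$, the polynomial-time numerator drops from $\sqrt n\log n$ to $\sqrt{\log n}$. If $r$ is bounded and $\Delta/\alpha\le e^n$, the order of the delay depends on neither $\alpha$ nor $\Delta$.

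\subsection{List of contributions}

\begin{itemize}
\item Theorem~\ref{thm-main} replaces $rL$ by $\min\{r,\sqrt L\}+L/n$, both in the delay and in the signal-to-noise condition. The procedure runs in polynomial time, works at every sparsity level and needs no knowledge of $r$, $\rho$ or $\kappa_0$. It also improves on the NP-hard bound above.
\item Proposition~\ref{prop-lb} gives lower bounds on the delay, including its dependence on $\Delta$, and on the signal-to-noise ratio. When $\kappa_0^2\min\{r,\log n\}$ is small, the minimax delay is thereby determined up to constants, and there is no gap between polynomial-time and unrestricted procedures.
\item Theorem~\ref{thm-minimax} shows that a restriction on $\kappa_0$ is necessary for this conclusion. For larger jumps, the entrywise bound on the graphons lowers the effective rank from $r$ to $(r/\kappa_0)^{2/3}$, at least when $r\le\frac12\log n$.
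\end{itemize}

We write $\|\cdot\|_\F$, $\|\cdot\|_\op$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the Frobenius, operator, nuclear and entrywise maximum norms. Let $\Sym$ be the space of symmetric $n\times n$ matrices with zero diagonal, with $(W,Z)=\sum_{i<j}W_{ij}Z_{ij}$ and $|W|^2=(W,W)=\|W\|_\F^2/2$. The entrywise square of $W$ is $W^{\circ2}$, and $[W]_\tau$ is $W$ with its entries clipped to $[-\tau,\tau]$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Methods}

\begin{definition}[Inhomogeneous Bernoulli networks]
A random $A\in\Sym$ is an inhomogeneous Bernoulli network with graphon $\Theta\in\Sym$ if the variables $A_{ij}\sim\mathrm{Bernoulli}(\Theta_{ij})$, $i<j$, are independent.
\end{definition}

We cut time into blocks of equal length and look at five consecutive blocks. The middle one, which may contain the change, is discarded.

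\begin{definition}[Block statistics]\label{def-stat}
For integers $h\ge1$ and $m\ge5$, let $S_b=\sum_{l=(b-1)h+1}^{bh}A(l)$ and
\[
X=S_{m-1}-S_{m-4},\quad Y=S_m-S_{m-3},\quad U=S_{m-1}+S_{m-4},\quad V=S_m+S_{m-3}.
\]
Let $\mathcal W=\{W\in\Sym:\|W\|_\infty\le1\}$ and $\pen_\lambda(W)=\lambda\|W\|_*+\lambda^2|W|^2/n$, and put
\begin{align*}
F_\lambda&=\max_{W\in\mathcal W}\{(W,X+Y)-4(W^{\circ2},U+V)-\pen_\lambda(W)\},\\
G_\lambda&=\max_{W\in\mathcal W}\{(W,X-Y)-\pen_\lambda(W)\}.
\end{align*}
\end{definition}

\begin{algorithm}[ht]
\caption{$\mathrm{TEST}(h,m,x)$, for $h=2^j$, $m\ge5$ and $x\ge1$}\label{alg-test}
Return $1$ if (a) or (b) holds, and $0$ otherwise.
\begin{itemize}
\item[(a)] $([X]_\tau,Y)>\{2x\,([X]_\tau^{\circ2},V)\}^{1/2}$ for some $\tau\in\{1,2,4,\ldots,h\}$.
\item[(b)] $F_\lambda-G_\lambda>2(x+\log n)$ for some $\lambda\in\{1,2,4,\ldots,2^{\lceil\log_2(nh)\rceil}\}$.
\end{itemize}
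\end{algorithm}

\begin{algorithm}[ht]
\caption{Online detection with thresholds $\{x_{j,m}\}$}\label{alg-main}
\begin{algorithmic}
\For{$t=5,6,\ldots$}
\For{all integers $j\ge0$ and $m\ge5$ with $t=m2^j$}
\State \textbf{if} $\mathrm{TEST}(2^j,m,x_{j,m})=1$ \textbf{then} stop and output $\widehat t=t$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Criterion (a) ignores the rank. It is a clipped relative of the split-sample Frobenius statistics of Ghoshdastidar et al.\ (2020) and Wang et al.\ (2021). The clipping yields exponentially small error probabilities in sparse networks.

Criterion (b) looks for a low-rank direction. A change in the middle block shifts $X+Y$ and cancels in $X-Y$, so $G_\lambda$ measures how much of $F_\lambda$ is explained by noise. This is why $\rho$ need not be known. The device is in the spirit of the maximal discrepancy penalty of Bartlett et al.\ (2002) and the offset complexity of Liang et al.\ (2015). The constraint $\|W\|_\infty\le1$ limits the influence of high-degree nodes, which dominate the spectrum when $n\rho\ll\log n$.

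At time $t$ we store $O(n^2\log t)$ numbers and run at most $\log_2t$ tests. Each test maximises $O\{\log(nt)\}$ concave functions over a cube. The ellipsoid method does this to additive accuracy one in time polynomial in $n$ and $\log t$. Our proofs cover this accuracy, provided that $F_\lambda$ is approximated from below and $G_\lambda$ from above.

\section{Theory}

We state the assumptions in Section~\ref{sec-ass} and the guarantees for Algorithm~\ref{alg-main} in Section~\ref{sec-main}. Sections~\ref{sec-lb} and \ref{sec-mm} concern optimality, and Section~\ref{sec-comp} related work. All proofs are in the Appendices.

\subsection{Assumptions}\label{sec-ass}

\begin{assumption}\label{a1}
The matrices $A(1),A(2),\ldots$ are independent inhomogeneous Bernoulli networks on $n\ge2$ nodes, with graphons satisfying $\sup_t\|\Theta(t)\|_\infty\le\rho$ for some $\rho\in(0,1]$.
\end{assumption}

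\begin{assumption}[One change point]\label{a2}
We have $\Theta(t)=\Theta_1$ for $t\le\Delta$ and $\Theta(t)=\Theta_2$ for $t>\Delta$. The difference $D=\Theta_2-\Theta_1$ is nonzero and agrees off the diagonal with a matrix of rank at most $r\le n$. We put $\kappa=\|D\|_\F$ and $\kappa_0=\kappa/(n\rho)\le1$.
\end{assumption}

\begin{assumption}[No change point]\label{a3}
The graphon $\Theta(t)$ does not depend on $t$.
\end{assumption}

These are weaker than the assumptions of Yu et al.\ (2021). There is no lower bound on $\rho$, and the rank condition disregards the diagonal, so that block models without loops are covered. We use a single sequence. Two independent sequences, as in their theorem, can be interleaved.

\subsection{Main results}\label{sec-main}

Define
\[
\psi(x)=n\min\{r,\sqrt x\}+x .
\]

\begin{theorem}\label{thm-main}
Let $\alpha\in(0,1)$, let Assumption~\ref{a1} hold, and let $\widehat t$ be the output of Algorithm~\ref{alg-main} with $x_{j,m}=\log\{2m^2(j+1)^3/\alpha\}$. There is an absolute constant $C_d$ such that the following hold.
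\begin{itemize}
\item[(i)] (No change point.) Under Assumption~\ref{a3}, $\PP(\widehat t<\infty)\le\alpha/2$.
\item[(ii)] (One change point.) Under Assumption~\ref{a2}, $\PP(0<\widehat t-\Delta\le3d)>1-\alpha$ for every real $d\in[1,\Delta/2]$ such that
\begin{equation}\label{eq-d}
d\kappa^2\ge C_d\,\rho\,\psi\Big(\log\frac{\Delta\log(ed)}{\alpha d}\Big).
\end{equation}
In particular, if $L=\log(\Delta/\alpha)$, $\Delta\ge2$ and $\Delta\kappa^2\ge2C_d\rho\psi(L)$, then
\begin{equation}\label{eq-delay}
\PP\left\{0<\widehat t-\Delta\le3\max\Big(1,\;C_d\frac{\min\{r,\sqrt L\}+L/n}{\kappa_0^2n\rho}\Big)\right\}>1-\alpha .
\end{equation}
\end{itemize}
\end{theorem}

The numerator in \eqref{eq-delay} is smaller than $rL$ by a factor of order $\min\{\max(L,r\sqrt L),\,nr\}$. It has three regimes.
\begin{itemize}
\item ($L\le r^2$.) It is of order $\sqrt L$, whatever the rank.
\item ($r^2\le L\le nr$.) It is of order $r$, whatever the false alarm level.
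\item ($L\ge nr$.) It is of order $L/n$. The delay $\rho L/\kappa^2$ is then free of $n$ and $r$.
\end{itemize}

A constant threshold controls the average run length instead.

\begin{corollary}\label{cor-arl}
Let $\gamma\ge2$, let Assumption~\ref{a1} hold, and take $x_{j,m}=\log(16\gamma^2)$.
\begin{itemize}
\item[(i)] Under Assumption~\ref{a3}, $\E(\widehat t)\ge\gamma$.
\item[(ii)] Under Assumption~\ref{a2}, let $d=\max\{1,C_d\rho\psi(\log\gamma)/\kappa^2\}$. If $\Delta\ge2d$, then $\PP(\widehat t-\Delta\le3d)>1-1/\gamma$. If also $\Delta\le\gamma$, then $\PP(0<\widehat t-\Delta\le3d)>1-1/\gamma$.
\end{itemize}
\end{corollary}

\subsection{A lower bound}\label{sec-lb}

Let $\mathcal D$ be the class of stopping times $T$ with $\PP(T<\infty)\le\alpha$ whenever Assumptions~\ref{a1} and \ref{a3} hold. Given $n,r,\rho$ and $\kappa=\kappa_0n\rho$, let $\mathcal P_\Delta$ be the class of laws satisfying Assumptions~\ref{a1} and \ref{a2} with change point $\Delta$ and $\|D\|_\F\ge\kappa$. Define
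\[
\lpsi(x)=n\min\{\widetilde r,\sqrt x\}+\sqrt{nrx}+x,\qquad
\widetilde r=\begin{cases}r,&\kappa_0^2\log n\le1/1600,\\ \min\{r,(r/\kappa_0)^{2/3}\},&\mbox{otherwise}.\end{cases}
\]
Since $\sqrt{nrx}\le\psi(x)$, we always have $\lpsi\le2\psi$. If
\begin{equation}\label{eq-small}
\kappa_0^2\min\{r,\log n\}\le1/1600,
\end{equation}
then $\widetilde r=r$ and $\lpsi\ge\psi$.

\begin{proposition}\label{prop-lb}
There is an absolute constant $c>0$ such that the following hold for $2\le r\le n$, $\kappa_0\le1/10$, $\alpha\in(0,1)$ and $T\in\mathcal D$.
\begin{itemize}
\item[(i)] If the integers $1\le d\le\Delta_0$ satisfy $d\kappa^2\le c\rho\,\lpsi(\log\{\Delta_0/(\alpha d)\})$, then there are $\Delta\in[\Delta_0,2\Delta_0)$ and $P\in\mathcal P_\Delta$ with $P(0<T-\Delta\le d)\le15(\alpha d/\Delta_0)^{1/4}$.
\item[(ii)] If $\Delta\kappa^2\le c\rho\,\lpsi(\log(1/\alpha))$, then there is $P\in\mathcal P_\Delta$ with $P(T<\infty)\le15\alpha^{1/4}$.
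\end{itemize}
\end{proposition}

Under \eqref{eq-small}, part (i) is the converse of \eqref{eq-d}, apart from constants and the factor $\log(ed)$ inside the logarithm. Part (ii) is, in the same sense, the converse of \eqref{eq-d} with $d=\Delta/2$. If the pre-change sample is too short, no amount of waiting helps.

\subsection{The minimax delay and an exhaustive search for large jumps}\label{sec-mm}

Fix an integer $\Delta_0$. The minimax delay $d^*$ is the least integer $d$ for which some $T\in\mathcal D$ satisfies $P(0<T-\Delta\le d)\ge1-\alpha$ for all $\Delta\in[\Delta_0,2\Delta_0)$ and $P\in\mathcal P_\Delta$. With $L=\log(\Delta_0/\alpha)$, put
\[
\overline d=\max\{1,\rho\psi(L)/\kappa^2\},\qquad\underline d=\max\{1,\rho\lpsi(L)/\kappa^2\}.
\]

\begin{theorem}\label{thm-minimax}
Let $2\le r\le n$, $\kappa_0\le1/10$, $\alpha\le1/2$ and $\Delta_0\ge C\overline d^{\,2}$ for a large enough absolute constant $C$.
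\begin{itemize}
\item[(i)] We have $c\underline d\le d^*\le C\overline d$. In particular, under \eqref{eq-small},
\[
d^*\asymp\max\Big\{1,\;\frac{\min\{r,\sqrt L\}+L/n}{\kappa_0^2n\rho}\Big\},
\]
and Algorithm~\ref{alg-main} attains this order.
\item[(ii)] If $r\le\frac12\log n$, then $d^*\le C_\alpha\log^C(2r)\,\underline d$, whether or not \eqref{eq-small} holds. Here $C_\alpha$ depends only on $\alpha$.
\end{itemize}
\end{theorem}

The two bounds in (i) also match without \eqref{eq-small} when $r\asymp1$, $r\asymp n$ or $L\gtrsim nr$.

Part (ii) rests on a structural fact, Lemma~\ref{lem-struct}. If the entries of a low-rank matrix are not much larger than their root mean square, then the matrix correlates with one that has few distinct rows and columns. A search over such matrices costs less than a search over all matrices of rank $r$. Convex geometry has been applied to bounded low-rank matrices before, in work on the log-rank conjecture (Rothvoss, 2014).

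\subsection{Comparisons with existing work}\label{sec-comp}

Proposition 3 of Yu et al.\ (2021) states a lower bound of order $\log(1/\alpha)\max\{1,r^2/n\}/(\kappa_0^2n\rho)$, which can be far larger than \eqref{eq-delay}. There is no conflict, because it concerns $\E(T-\Delta)_+$. When the off-diagonal entries of $\Theta_1$ lie in $(0,1)$, this expectation is infinite for every $T\in\mathcal D$. Indeed, the law with constant graphon $\Theta_2$ gives positive probability to $\{T=\infty\}$ and is absolutely continuous with respect to the law with a change. Theorem~\ref{thm-main} shows that their expression does not bound the high-probability delay from below. Proposition~\ref{prop-lb} addresses that delay directly, using disjoint time windows as in Lai (1998).

Xu et al.\ (2021) allow missing values and temporal dependence, which we do not. Their delay is proportional to $rn\log^2(\Delta/\alpha)/\kappa^2$. The operator norm test of Enikeeva and Klopp (2021) requires a squared signal proportional to $n\rho\log(n/\alpha)$, and converting it to the Frobenius norm costs a further factor $r$. Both therefore multiply the dimension by a logarithm.

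At a constant error level, Ghoshdastidar et al.\ (2020) show that order $n\rho/\kappa^2$ graphs suffice for two-sample testing. In trace regression, Carpentier and Nickl (2015) find that a rank constraint does not help detection at such a level. This corresponds to $L\asymp1$ here. The expression $\sqrt{px}+x$ is the familiar cost of a $\chi^2$ test of level $e^{-x}$ in $p$ Gaussian coordinates (Baraud, 2002). Moen (2025) converts offline tests to online ones with logarithmic storage, as our dyadic blocks do. Treating edges as generic bounded variables in such results loses the factor $\rho$, and makes no use of the rank.

\section{Discussions}

Under \eqref{eq-small} we have found the minimax delay and a tuning-free polynomial-time procedure that attains it. Two questions about larger jumps remain open. When \eqref{eq-small} fails and $r>\frac12\log n$, our bounds may differ by a factor of order up to $(r\kappa_0^2)^{1/3}$. Also, the procedure behind Theorem~\ref{thm-minimax}(ii) takes exponential time and uses the model parameters, and we do not know whether its rate can be reached in polynomial time. The results here are theoretical. We have not optimised the constants or run numerical experiments.

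\appendix
\section*{Appendices}

Appendix~\ref{app-lem} contains the lemmas, and Appendix~\ref{app-main} derives the main results from them.

\section{Network change point lemmas}\label{app-lem}

We use four published results.
\begin{itemize}
\item[(F1)] (Maurey, 1991, Theorem 3.) If $\epsilon$ is a vector of independent uniform signs and $\varphi$ is convex, then $\E\exp[\inf_y\{\varphi(y)+\|\epsilon-y\|_2^2/16\}]\cdot\E e^{-\varphi(\epsilon)}\le1$.
\item[(F2)] (Klein and Rio, 2005, Theorem 1.1.) Let $\xi_1,\ldots,\xi_N$ be independent, centred and $[-1,1]$-valued. Let $R=\sup_w\sum_kw_k\xi_k$, with $w$ ranging over a subset of $[-1,1]^N$, and let $v=2\E R+\sup_w\mathrm{Var}(\sum_kw_k\xi_k)$. Then $\PP(R\ge\E R+z)\le\exp\{-z^2/(2v+3z)\}$ for $z>0$.
\item[(F3)] (Figiel, Tomczak-Jaegermann and Pisier; see Pisier, 1989, Chapters 2--3.) After a suitable linear change of coordinates, any norm on $\mathbb R^r$ and its dual norm satisfy $\E\|g\|\cdot\E\|g\|_{\mathrm{dual}}\le Cr\log(2r)$, where $g$ is standard Gaussian.
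\item[(F4)] (Sudakov; see Ledoux and Talagrand, 1991, Theorem 3.18.) A finite set $\mathcal T\subset\mathbb R^k$ is covered by at most $\exp\{C(\E\max_{t\in\mathcal T}t^\top g)^2/\varepsilon^2\}$ Euclidean balls of radius $\varepsilon$.
\end{itemize}
We also use that, for $\xi\sim\mathrm{Bernoulli}(p)$,
\begin{equation}\label{eq-mgf}
\log\E e^{t\xi}\le p(e^t-1)\ \mbox{ for all }t,\qquad\log\E e^{t\xi}\le pt+pt^2\ \mbox{ for }|t|\le1 .
\end{equation}
In the notation of Definition~\ref{def-stat}, let $B(W)=(W,Y)-\frac12(W^{\circ2},V)$.

\subsection{False alarms}

\begin{lemma}\label{lem-null}
Suppose that the graphon is constant up to time $mh$. For every $W\in\Sym$ that is a function of $X$, $\PP\{B(W)>x\}\le e^{-x}$. If $h=2^j$, then $\PP\{\mathrm{TEST}(h,m,x)=1\}\le2(j+1)e^{-x}$.
\end{lemma}

\begin{proof}
Pair each time $l$ in blocks $m-4$ and $m-3$ with $l+3h$, and condition on all the sums $A(l)+A(l+3h)$. These determine $U$, $V$ and $\eta_{uv,l}=|A_{uv}(l+3h)-A_{uv}(l)|\in\{0,1\}$. The differences themselves are distributed as $\epsilon_{uv,l}\eta_{uv,l}$, with independent uniform signs. The sum of $\eta_{uv,l}$ over $l$ is at most $U_{uv}$ on block $m-4$, and at most $V_{uv}$ on block $m-3$.

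Given also $X$, the variable $(W,Y)$ is therefore centred and sub-Gaussian with variance proxy $(W^{\circ2},V)$. This proves the first claim. It also shows that each of the $j+1$ inequalities in (a) holds with probability at most $e^{-x}$.

For (b), write $(W,X+Y)=g_W^\top\epsilon$, where $\|g_W\|_2^2\le(W^{\circ2},U+V)$. The function $\varphi(y)=\max_{W\in\mathcal W}\{g_W^\top y-\pen_\lambda(W)\}$ is convex. Since $\inf_y\{g^\top y+\|\epsilon-y\|_2^2/16\}=g^\top\epsilon-4\|g\|_2^2$, we have
\[
F_\lambda\le\inf_y\{\varphi(y)+\|\epsilon-y\|_2^2/16\}.
\]
Also $G_\lambda=\varphi(\epsilon')$, where $\epsilon'$ is $\epsilon$ with the signs belonging to $Y$ reversed, and so has the same law as $\epsilon$. By Cauchy--Schwarz and (F1), the conditional expectation of $e^{(F_\lambda-G_\lambda)/2}$ is at most one. Each inequality in (b) thus holds with probability at most $e^{-x}/n$, and there are $j+\lceil\log_2n\rceil+1\le n(j+1)$ of them.
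\end{proof}

\subsection{Sparse noise}

Call $Z\in\Sym$ a \emph{noise matrix of intensity $\nu$} if $Z_{ij}=\sum_l\xi_{ij,l}$ for $i<j$, where the finitely many $\xi_{ij,l}$ are independent, centred and $\{0,\pm1\}$-valued, and $\sum_l\E|\xi_{ij,l}|\le\nu$. The next lemma adapts to sums of networks the light and heavy pairs argument of Friedman et al.\ (1989) and Feige and Ofek (2005).

\begin{lemma}\label{lem-split}
A noise matrix of intensity $\nu\ge1/n$ can be written as $Z=Z'+Z''$, with $Z',Z''\in\Sym$, $\E\|Z'\|_\op\le C\sqrt{n\nu}$ and $\E\sum_{i<j}|Z''_{ij}|\le2n$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Put $\delta=n\nu\ge1$. Let $T$ be the strictly upper triangular part of $Z$. Let $N_{ij}=\sum_l|\xi_{ij,l}|$ for $i<j$, and $N_{ij}=0$ otherwise. Let $I_0$ and $J_0$ index the rows and the columns of $N$ with sum at most $4\delta$. Let $T'$ equal $T$ on $I_0\times J_0$ and zero elsewhere, and set $Z'=T'+T'^\top$. A row or column sum $R$ satisfies $R\mathbf 1\{R>4\delta\}\le e^{R-2\delta}$, and $\E e^{R-2\delta}\le e^{(e-3)\delta}\le1$ by \eqref{eq-mgf}. This gives the bound on $Z''$.

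Take a $1/4$-net of the unit sphere with at most $9^n$ points, and add all vectors obtained from it by setting some coordinates to zero. The resulting set $\mathcal N$ has at most $18^n$ points. We have $\|T'\|_\op\le2\max u^\top Tv$, where the maximum is over $u,v\in\mathcal N$ supported on $I_0$ and $J_0$ respectively.

\textbf{Step 2.} Fix $y\ge12$. Call $(i,j)$ light if $|u_iv_j|\le\sqrt\delta/n$, and heavy otherwise. By Bernstein's inequality, the light pairs contribute at most $\sqrt{2\nu yn}+y\sqrt\delta/3\le y\sqrt\delta$ to $u^\top Tv$ for all $u,v\in\mathcal N$, except with probability $324^ne^{-yn}\le e^{-y/2}$.

Let $N(I,J)=\sum_{I\times J}N_{ij}$ and $H(k)=k\log(en/k)$. Except with probability $e^{-y}$,
\begin{equation}\label{eq-disc}
N(I,J)\le t^{-1}\big[e^t\nu|I||J|+y\{H(|I|)+H(|J|)\}\big]\quad\mbox{for all nonempty }I,J\mbox{ and all }t>0 .
\end{equation}
To see this, fix $I,J$ and apply Chernoff's bound with \eqref{eq-mgf} at the deterministic $t$ that minimises the right-hand side. The failure probability is at most $e^{-yH(|I|)-yH(|J|)}$. Since $\binom nk\le e^{H(k)}$ and $H(k)\ge k$, these probabilities sum to at most $(\sum_{k\ge1}e^{-(y-1)k})^2\le e^{-y}$.

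\textbf{Step 3.} We bound $\sum|u_iv_j|N_{ij}$ over the heavy pairs, assuming \eqref{eq-disc}. Pairs with $|v_j|\le|u_i|/\sqrt\delta$ contribute at most $\sum_iu_i^2\,4\delta/\sqrt\delta\le4\sqrt\delta$, and so do pairs with $|u_i|\le|v_j|/\sqrt\delta$. The remaining heavy pairs have $|u_i|,|v_j|>n^{-1/2}$. For integers $a\ge1$, let
\[
I_a=\{i:e^{a-1}<\sqrt n|u_i|\le e^a\},\qquad p_a=|I_a|e^{2a}/n,
\]
and define $J_b$ and $q_b$ from $v$ in the same way. Then $\sum_ap_a\le e^2$ and $\sum_bq_b\le e^2$. With $\omega=\log\sqrt\delta$, each remaining pair lies in a set $I_a\times J_b$ with $a+b>\omega$ and $|a-b|<\omega+1$.

From $p\log(1/p)\le ap+e^{-a}$ we get $H(|I_a|)\le4ane^{-2a}(p_a+e^{-a})$. Using \eqref{eq-disc} with $t=1+a+b-\omega\ge1$, the contribution of $I_a\times J_b$ is at most
\[
\frac{e^{a+b}}nN(I_a,J_b)\le e\sqrt\delta\,p_aq_b+4y(p_a+e^{-a})\frac ate^{b-a}+4y(q_b+e^{-b})\frac bte^{a-b}.
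\]
The first terms sum to at most $C\sqrt\delta$. For the second, put $z=\omega+1+a-b>0$. Then $t+z=2+2a$, so $a/t\le1+z$, and $e^{b-a}=e\sqrt\delta e^{-z}$. For fixed $a$ the values of $z$ are positive and spaced by one, so $\sum_b(1+z)e^{-z}\le C$. The second terms therefore sum to at most $Cy\sqrt\delta$, and by symmetry so do the third.

We have shown that $\PP(\|T'\|_\op>Cy\sqrt\delta)\le2e^{-y/2}$ for all $y\ge12$. Integrating completes the proof.
\end{proof}

\begin{lemma}\label{lem-control}
There is an absolute constant $C_1\ge22$ with the following property. If $Z$ is a noise matrix of intensity $\nu\ge1/n$, $\lambda\ge C_1\sqrt{n\nu}$ and $x>0$, then with probability at least $1-e^{-x}$,
\[
\max_{W\in\mathcal W}\{(W,Z)-\pen_\lambda(W)\}\le C_1(n+x).
\]
\end{lemma}

\begin{proof}
Let $u=C_1(n+x)$, $\mathcal K=\{W\in\mathcal W:\pen_\lambda(W)\le u\}$ and $R=\max_{W\in\mathcal K}(W,Z)$. For $W\in\mathcal K$,
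\[
(W,Z)\le\frac u\lambda\|Z'\|_\op+\sum_{i<j}|Z''_{ij}|,\qquad\mathrm{Var}\{(W,Z)\}\le\nu|W|^2\le\frac{\nu nu}{\lambda^2}\le u .
\]
By Lemma~\ref{lem-split}, $\E R\le Cu/C_1+2n\le u/2$ if $C_1$ is large. Then (F2) with $z=u/2$ gives $\PP(R>u)\le e^{-u/22}\le e^{-x}$.

Suppose that $R\le u$. The objective is at most $u$ on $\mathcal K$. If $W\in\mathcal W\setminus\mathcal K$, then $uW/\pen_\lambda(W)\in\mathcal K$ by convexity, so $(W,Z)\le\pen_\lambda(W)$ and the objective is at most zero.
\end{proof}

\subsection{Power}

Throughout this subsection, Assumptions~\ref{a1} and \ref{a2} hold and $(m-3)h\le\Delta\le(m-2)h$. Put
\[
\mu=h\rho,\qquad s=h\kappa^2/\rho\le\mu n^2,\qquad\bar X=X-hD .
\]
Then $\|hD\|_\infty\le\mu$ and $|hD|^2=\mu s/2$. The entries $\bar X_{ij}$, $i<j$, are independent and centred, with variance at most $2\mu$. By \eqref{eq-mgf},
\begin{equation}\label{eq-X}
\E e^{t\bar X_{ij}}\le e^{2\mu t^2},\qquad|t|\le1 .
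\end{equation}

For a set of nodes $\mathcal C$, let $D^{\mathcal C}$ keep only the entries of $D$ between $\mathcal C$ and its complement. A uniformly random $\mathcal C$ keeps each entry with probability $1/2$, so we may fix $\mathcal C$ with $|D^{\mathcal C}|^2\ge\kappa^2/4$. The block $D_{\mathcal C\times\mathcal C^c}$ avoids the diagonal and has rank at most $r$. Hence $\|D^{\mathcal C}\|_*\le2\sqrt r\,|D^{\mathcal C}|$.

\begin{lemma}\label{lem-rank}
If $h=2^j$, $x\ge1$ and $s\ge C(nr+x)$ with $C$ large enough, then criterion (b) holds with probability at least $1-2e^{-x}$.
\end{lemma}

\begin{proof}
The matrix $X-Y=(S_{m-1}-S_m)+(S_{m-3}-S_{m-4})$ is a noise matrix of intensity $4\mu$, and $n\mu\ge s/n\ge1$. Let $\lambda$ be the smallest grid value that is at least $\min\{2C_1\sqrt{n\mu},nh\}$. Then $\lambda\le K\sqrt{n\mu}$ with $K=4C_1$. If $\lambda\ge nh$, then $G_\lambda=0$, because $(W,X-Y)\le\frac12\|W\|_*\|X-Y\|_\op\le nh\|W\|_*$. Otherwise Lemma~\ref{lem-control} applies. In both cases $G_\lambda\le C_1(n+x)$ with probability at least $1-e^{-x}$.

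Let $\eta=1/(32+2K^2)$, $W=\eta D^{\mathcal C}/\rho\in\mathcal W$ and $s'=h|D^{\mathcal C}|^2/\rho\ge s/4$. Then $h(W,D)=\eta s'$ and $\mu|W|^2=\eta^2s'$. Applying \eqref{eq-mgf} with the coefficients $\mp W_{ij}+4W_{ij}^2$, of modulus at most $2|W_{ij}|$, gives
\[
\log\E\exp\{-(W,X+Y)+4(W^{\circ2},U+V)\}\le-2\eta s'+32\eta^2s'\le-\eta s'.
\]
Also $\pen_\lambda(W)\le2K\eta\sqrt{nrs'}+K^2\eta^2s'\le3\eta s'/4$ once $s'\ge64K^2nr$. By Markov's inequality, $F_\lambda\ge\eta s'/4-x$ with probability at least $1-e^{-x}$. For large $C$, the two events together give $F_\lambda-G_\lambda>2(x+\log n)+2$. The extra $2$ absorbs the optimisation error.
\end{proof}

The next two lemmas share one estimate. Let $Z\in\Sym$ be a function of $X$, let $W=[Z]_b$ with $b\in[1/4,1/2]$, and let $f(z)=\min\{z^2,|z|\}$. Then
\begin{equation}\label{eq-key}
\log\E\{e^{-B(W)}\mid X\}\le-h(W,D)+5\mu|W|^2\le-h(Z,D)+6\mu\sum_{i<j}f(Z_{ij}).
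\end{equation}
The first inequality is \eqref{eq-mgf} with the coefficients $\mp W_{ij}+W_{ij}^2/2$, of modulus at most $5|W_{ij}|/4$. The second holds because both $W_{ij}^2$ and $|W_{ij}-Z_{ij}|=(|Z_{ij}|-b)_+$ are at most $f(Z_{ij})$.

\begin{lemma}\label{lem-dense}
If $h=2^j$, $1\le x\le n^2$ and $s\ge Cn\sqrt x$ with $C$ large enough, then criterion (a) holds with probability at least $1-e^{-x}$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $c_0=2^{-11}$ and $\theta=c_0\sqrt x/(n\mu)$. Then $\theta\mu\le c_0$ and $\theta\le c_0n\sqrt x/s\le c_0$. Let $\tau'\ge1$ be the power of two with $\theta\tau'\in(1/4,1/2]$, and let $\tau=\min\{\tau',h\}$. As $\|X\|_\infty\le h$, the matrix $W=\theta[X]_\tau$ equals $[\theta X]_{\theta\tau'}$.

We apply \eqref{eq-key} with $Z=\theta X$, and use $f(a+b)\le4f(a)+4f(b)$. Writing $\delta=hD_{ij}$ and $\xi=\bar X_{ij}$ inside the product,
\begin{equation}\label{eq-prod}
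\E e^{-B(W)}\le\prod_{i<j}e^{-\theta\delta^2+24\mu\theta^2\delta^2}\,(\E e^{-2\theta\delta\xi})^{1/2}\,(\E e^{\zeta})^{1/2},\qquad\zeta=48\mu f(\theta\xi).
\end{equation}
By \eqref{eq-X}, $\E e^{-2\theta\delta\xi}\le e^{8\mu\theta^2\delta^2}$.

\textbf{Step 2.} Let $\phi=\min\{\xi^2/\mu,|\xi|\}$. We have $\zeta\le48\mu\theta^2\xi^2$ and $\zeta\le\phi/32$. Since $e^\zeta\le1+\zeta e^\zeta$, it follows that $\E e^\zeta\le1+48\mu\theta^2\E(\xi^2e^{\phi/32})$. We claim that $\E(\xi^2e^{\phi/32})\le C\mu$.

If $\mu\le1$, then $\xi^2e^{\phi/32}\le C(\cosh\xi-1)$, and $\E\cosh\xi-1\le e^{2\mu}-1\le7\mu$ by \eqref{eq-X}. Now let $\mu>1$. By \eqref{eq-X}, $\PP(|\xi|>z)\le2\exp[-\min\{z^2/(8\mu),z/2\}]$, so $\PP(\phi>y)\le2e^{-y/8}$ and $\E e^{\phi/16}\le3$. Also $\E\xi^4\le12\mu^2+2\mu\le14\mu^2$. Cauchy--Schwarz gives the claim.

\textbf{Step 3.} As $28\theta\mu\le1/2$, inequality \eqref{eq-prod} now gives
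\[
\log\E e^{-B(W)}\le-\frac{\theta\mu s}4+C'n^2\theta^2\mu^2=-\frac{c_0s\sqrt x}{4n}+C'c_0^2x\le-2x,
\]
where $C'$ is absolute. With probability at least $1-e^{-x}$ we thus have $B(W)>x$, and then $(W,Y)>x+\frac12(W^{\circ2},V)\ge\{2x(W^{\circ2},V)\}^{1/2}$. Dividing by $\theta$ gives (a).
\end{proof}

\begin{lemma}\label{lem-sub}
Let $\Pi$ be the orthogonal projection onto a subspace of $\Sym$ of dimension at most $N$. For $y\ge1$, let $\vartheta=\min\{1,\sqrt{y/N}\}/24$ and $W=[\vartheta\Pi X/\mu]_{1/2}$. For every $\beta\in(0,1)$ there is $C_\beta$ such that $\PP\{B(W)>y\}\ge1-2\beta$ whenever $s_\Pi=h|\Pi D|^2/\rho\ge C_\beta(\sqrt{Ny}+y)$.
\end{lemma}

\begin{proof}
Use $f(z)\le z^2$ and $|\Pi X|^2\le2\mu s_\Pi+2|\Pi\bar X|^2$. The right-hand side of \eqref{eq-key} is then at most $-\vartheta s_\Pi/2+\Xi$, where
\[
\Xi=\frac\vartheta\mu\,\big|(h\Pi D,\bar X)\big|+\frac{12\vartheta^2}\mu|\Pi\bar X|^2,\qquad\E\Xi\le\vartheta\sqrt{2s_\Pi}+24\vartheta^2N\le\vartheta\sqrt{2s_\Pi}+y .
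\]
Two applications of Markov's inequality show that, with probability at least $1-2\beta$,
\[
B(W)\ge\vartheta s_\Pi/2-(\vartheta\sqrt{2s_\Pi}+y)/\beta-\log(1/\beta).
\]
This exceeds $y$ for large $C_\beta$, because $s_\Pi\ge C_\beta$ and $\vartheta s_\Pi\ge C_\beta y/24$.
\end{proof}

\subsection{Bounded low-rank matrices}

We write $a\lessapprox b$ for $a\le C\log^C(2r)\,b$.

\begin{lemma}\label{lem-struct}
Let $r\ge2$ and $\kappa_0^2\ge1/r$. Let $M$ have at most $n$ rows and at most $n$ columns, with $\mathrm{rank}(M)\le r$, $\|M\|_\infty\le1$ and $\|M\|_\F\ge\kappa_0n/2$. There are positive integers $k\le r$ and $R_1,R_2\lessapprox k$ with $kR_1R_2\lessapprox r^2/\kappa_0^2$, and a nonzero matrix $W$, with the following properties. The matrix $W$ has rank at most $k$, at most $e^{R_1}$ distinct rows and at most $e^{R_2}$ distinct columns, and $\tr(M^\top W)\gtrapprox\|M\|_\F\|W\|_\F$.
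\end{lemma}

\begin{proof}
\textbf{Step 1.} Write $M=PQ^\top$ with factors of full column rank. The rows of $Q$ lie in the unit ball of the norm $y\mapsto\|Py\|_\infty$, so $\|Qg\|_\infty$ is at most the dual norm of $g$. By (F3) and a rescaling, the factors can be chosen so that
\[
\E\|Pg\|_\infty\le w,\qquad\E\|Qg\|_\infty\le w,\qquad w^2=Cr\log(2r).
\]
In particular, all their rows have Euclidean norm at most $2w$.

\textbf{Step 2.} Let $a,b,\sigma$ range over the integer powers of two. Let $P_a$ be the part of the singular value decomposition of $P$ with singular values in $(a\sqrt n/2,a\sqrt n]$, and define $Q_b$ likewise. Let $M_{a,b,\sigma}$ be the part of $P_aQ_b^\top$ with singular values in $(\sigma n/2,\sigma n]$. These matrices sum to $M$. They are mutually orthogonal, since distinct $P_a$ have orthogonal column spaces, as do distinct $Q_b$. A nonzero term has $a,b\le4w$ and $\sigma\le2ab$.

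At most $r^2$ pairs $(a,b)$ give a nonzero product. The terms with $\min\{a,b,\sigma\}\le\varepsilon$ therefore have total squared Frobenius norm at most $(8w^2+r^3)\varepsilon^2n^2$. For $\varepsilon=cr^{-2}$ this is at most $n^2/(8r)\le\|M\|_\F^2/2$. Only $O\{\log^3(2r)\}$ terms remain, so one of them, $M_*=M_{a,b,\sigma}$, has $\|M_*\|_\F\gtrapprox\|M\|_\F$.

Let $k$ be the rank of $M_*$. Write $M_*=\Phi\Sigma\Psi^\top$, where $\Phi^\top\Phi=\Psi^\top\Psi=nI_k$ and $\Sigma$ is diagonal with entries in $(\sigma/2,\sigma]$. Then $\|M_*\|_\F\ge\sigma n\sqrt k/2$ and $k\sigma^2\gtrapprox\kappa_0^2$.

\textbf{Step 3.} The columns of $\Phi$ lie in the column space of $P_a$, so $\Phi=PK$ with $\|K\|_\op\le2/a$. By Jensen's inequality $\E\|\Phi g\|_\infty\le2w/a$. The largest row norm of $\Phi$ lies between $\sqrt k$ and $4w/a\le Cr^3$.

Put $\eta=\|M_*\|_\F/(8\|M\|_\F)\gtrapprox1$. By (F4) and the volume bound in $\mathbb R^k$, the rows of $\Phi$ can be split into at most $e^{R_1}$ classes, each inside a ball of radius $\eta\sqrt k$. The same applies to $\Psi$, and we may take positive integers
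\[
R_1\lessapprox\min\{k,w^2/(a^2k)\},\qquad R_2\lessapprox\min\{k,w^2/(b^2k)\}.
\]
Thus $kR_1R_2\lessapprox w^4/(a^2b^2k)\le4w^4/(k\sigma^2)\lessapprox r^2/\kappa_0^2$.

Let $\Pi_1$ and $\Pi_2$ average over the row and the column classes, and put $W=\Pi_1M_*\Pi_2$. Both $\|(I-\Pi_1)\Phi\|_\F$ and $\|(I-\Pi_2)\Psi\|_\F$ are at most $\eta\sqrt{nk}$. Hence $\|W-M_*\|_\F\le2\eta\sigma n\sqrt k\le4\eta\|M_*\|_\F$. Since $\tr(M^\top M_*)=\|M_*\|_\F^2$, we obtain $\tr(M^\top W)\ge\|M_*\|_\F^2/2$. Together with $\|W\|_\F\le\|M_*\|_\F$, this proves the lemma.
\end{proof}

\subsection{Least favourable changes}

Let $\Theta_0\in\Sym$ have all off-diagonal entries equal to $\rho/2$. Fix a set of $d$ times. Let $P_D$ be the law under which the graphon is $\Theta_0+D$ at these times and $\Theta_0$ at all others.

\begin{lemma}\label{lem-prior}
Let $2\le r\le n$, $\kappa_0\le1/10$, $x>0$ and $s=d\kappa^2/\rho\le c\lpsi(x)$, with $c$ small enough. For every event $\mathcal E$ with $P_0(\mathcal E)\le e^{-x}$, there is $D\in\Sym$ with $\mathrm{rank}(D)\le r$, $\|D\|_\F\ge\kappa$ and $\|D\|_\infty\le\rho/2$ such that $P_D(\mathcal E)\le15e^{-x/4}$.
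\end{lemma}

\begin{proof}
Let $p=\lfloor n/2\rfloor$ and $k=\lfloor r/2\rfloor$. In each case below we construct a random matrix $M$ with $p$ rows and between $p/2$ and $p$ columns. It thus has $N\in[n^2/18,n^2/4]$ entries, and it will satisfy
\begin{equation}\label{eq-adm}
\mathrm{rank}(M)\le k,\qquad\|M\|_\F^2\ge N/2,\qquad\|M\|_\infty\le1/(10\kappa_0).
\end{equation}
Let $D$ be $\kappa N^{-1/2}\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$, padded with zeros. By \eqref{eq-adm} it meets the three constraints of the lemma.

Let $\mathcal L$ be the likelihood ratio of the mixture of the $P_D$ with respect to $P_0$. Let $v=\frac\rho2(1-\frac\rho2)\ge\rho/4$, and let primes denote independent copies. Then
\[
\E_0\mathcal L^2=\E\prod_{i<j}\Big(1+\frac{D_{ij}D'_{ij}}v\Big)^d\le\E e^{\theta\tr(M^\top M')},\qquad\theta=\frac{d\kappa^2}{vN}\le\frac{4s}N\le\frac{72s}{n^2}.
\]
By Cauchy--Schwarz, the average of $P_D(\mathcal E)$ is at most $(e^{-x}\E_0\mathcal L^2)^{1/2}$. It therefore suffices to show that $\E_0\mathcal L^2\le196e^{x/2}$. At least one of the following cases applies.

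\medskip\noindent\textbf{Case 1: $s\le3cx$.} Let $M$ be the $p\times p$ matrix of ones. Then $\E_0\mathcal L^2\le e^{4s}\le e^{x/2}$.

\medskip\noindent\textbf{Case 2: $s\le3c\sqrt{nrx}$.} Form $M$ by repeating $q=\lfloor p/k\rfloor$ times each column of a $p\times k$ matrix of independent signs. Then $\E_0\mathcal L^2\le\cosh(\theta q)^{pk}\le\exp\{Cs^2/(nr)\}\le e^{x/2}$.

\medskip\noindent\textbf{Case 3: $s\le3cn\min\{\widetilde r,\sqrt x\}$.}

\textbf{Step 1.} Let $m=k$ if $\kappa_0^2\log n\le1/1600$, and $m=\min\{k,\lfloor(10\kappa_0)^{-2}\rfloor\}$ otherwise. Put $\ell=\lfloor(k/m)^{1/3}\rfloor$, $b=m\ell$ and $q=\lfloor p/\ell^2\rfloor\ge b$. Since $m\ell^2\ge m^{1/3}k^{2/3}/4\gtrsim\widetilde r$, for small $c$ we have
\begin{equation}\label{eq-theta}
\theta n/(m\ell^2)\le1/100 .
\end{equation}
Let $Q$ be a $q\times b$ matrix of independent signs. Independently, let $P$ be a $p\times b$ matrix with each row divided into $m$ segments of length $\ell$. Independently across rows and segments, each segment has one nonzero entry, a uniform sign at a uniform position. Let $M=[M_1,\ldots,M_{\ell^2}]$ consist of $\ell^2$ independent copies of $m^{-1/2}PQ^\top$. Its rank is at most $m\ell^3\le k$, and $N=pq\ell^2$.

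Each entry of $M$ is $m^{-1/2}$ times a sum of $m$ independent signs. So $\E\|M\|_\F^2=N$ and $\E\|M\|_\F^4\le3N^2$, and the Paley--Zygmund inequality gives $\PP(\|M\|_\F^2\ge N/2)\ge1/12$. By Hoeffding's inequality, $\PP(\|M\|_\infty>4\sqrt{\log n})\le2Nn^{-8}\le1/128$. By Hoeffding's inequality and $1/4$-nets, the probability that some copy of $Q$ has $\|Q\|_\op>10\sqrt q$ is at most $\ell^281^qe^{-25q/2}\le q^2e^{-8q}\le e^{-8}$.

We condition on the event that $\|M\|_\F^2\ge N/2$, $\|M\|_\infty\le4\sqrt{\log n}$ and $\|Q\|_\op\le10\sqrt q$ for every copy. It has probability at least $1/14$. Since also $\|M\|_\infty\le\sqrt m$, \eqref{eq-adm} holds on this event. With expectations now under the unconditioned law,
\begin{equation}\label{eq-block}
\E_0\mathcal L^2\le196\Big(\E\big[e^{\theta\tr(M_1^\top M_1')}\mathbf 1\{\|Q\|_\op,\|Q'\|_\op\le10\sqrt q\}\big]\Big)^{\ell^2}.
\end{equation}

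\textbf{Step 2.} For a vector $\epsilon$ of independent signs and a positive semidefinite $K$ with $\|K\|_\op\le1/4$,
\begin{equation}\label{eq-quad}
\E e^{\epsilon^\top K\epsilon}=\E e^{\sqrt2\,g^\top K^{1/2}\epsilon}\le\E e^{g^\top Kg}=\det(I-2K)^{-1/2}\le e^{2\tr K}.
\end{equation}
Fix $Q,Q'$ as in the indicator, and put $\Gamma=Q^\top Q'$ and $t=\theta/m$. By \eqref{eq-theta}, $t\|\Gamma\|_\op\le100\theta q/m\le1/2$. We have $\theta\tr(M_1^\top M_1')=t\sum_{i=1}^pP_i^\top\Gamma P_i'$, a sum of independent terms indexed by the rows.

Given the positions of the nonzero entries, $P_i^\top\Gamma P_i'=\epsilon^\top\Gamma_0\epsilon'$ for an $m\times m$ submatrix $\Gamma_0$ of $\Gamma$. By \eqref{eq-quad},
\[
\E e^{t\epsilon^\top\Gamma_0\epsilon'}\le\E e^{t^2\|\Gamma_0\epsilon'\|_2^2/2}\le e^{t^2\|\Gamma_0\|_\F^2}.
\]
Now average over the $m$ row positions of $\Gamma_0$, and then over its $m$ column positions. Each time the exponent is a sum of independent variables $z\in[0,1]$, for which $\E e^z\le e^{2\E z}$, and each row or column of $\Gamma$ is selected with probability $1/\ell$. Hence $\E e^{tP_i^\top\Gamma P_i'}\le\exp(4t^2\|\Gamma\|_\F^2/\ell^2)$.

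The product of these bounds over $i$ is $\exp\{\tr(Q'^\top KQ')\}$, where $K=4pt^2QQ^\top/\ell^2$. By \eqref{eq-theta}, $\|K\|_\op\le100\{\theta n/(m\ell^2)\}^2\le1/4$. Drop the restriction on $Q'$ and apply \eqref{eq-quad} to its $b$ independent columns. The expectation in \eqref{eq-block} is then at most $e^{2b\tr K}=e^{8pq\theta^2}$. Therefore $\E_0\mathcal L^2\le196e^{8N\theta^2}\le196e^{Cs^2/n^2}\le196e^{x/2}$.
\end{proof}

\section{Proofs of main results}\label{app-main}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
\textbf{Step 1.} By Lemma~\ref{lem-null}, the probability that some test using only pre-change data returns $1$ is at most
\[
\sum_{j\ge0}\sum_{m\ge5}2(j+1)e^{-x_{j,m}}=\alpha\sum_{j\ge0}(j+1)^{-2}\sum_{m\ge5}m^{-2}\le\alpha/2 .
\]
This proves (i). It also shows that $\PP(\widehat t\le\Delta)\le\alpha/2$ in (ii).

\textbf{Step 2.} Let $h=2^j\in(d/2,d]$ and $m=\lfloor\Delta/h\rfloor+3\ge5$. Then $(m-3)h\le\Delta\le(m-2)h$, and this test is due at time $mh\le\Delta+3d$. Let $L_d\ge\log2$ be the argument of $\psi$ in \eqref{eq-d}. Since $m\le5\Delta/d$ and $j+1\le2\log(ed)$, we have $x=x_{j,m}\le\log400+3L_d\le12L_d$. Hence
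\[
s=h\kappa^2/\rho\ge C_d\psi(L_d)/2\ge C_d\psi(x)/24 .
\]
Take $C_d$ large. If $r\le\sqrt x$, then Lemma~\ref{lem-rank} applies. Otherwise $x<r^2\le n^2$ and Lemma~\ref{lem-dense} applies. In both cases the test returns $1$, except with probability $2e^{-x}\le\alpha/25$. Together with Step 1, this proves the first claim of (ii).

\textbf{Step 3.} Since $\log(ed)\le d$, we have $L_d\le L$. Taking $d=\max\{1,C_d\rho\psi(L)/\kappa^2\}$ gives \eqref{eq-delay}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-arl}]
Up to time $t$, at most $t2^{-j}$ tests have block length $2^j$. If no change has occurred by then, Lemma~\ref{lem-null} gives
\[
\PP(\widehat t\le t)\le\frac t{16\gamma^2}\sum_{j\ge0}2(j+1)2^{-j}=\frac t{2\gamma^2}.
\]
Under Assumption~\ref{a3} we thus have $\PP(\widehat t>2\gamma)\ge1/2$, which proves (i). For (ii), note that $x=\log(16\gamma^2)\le6\log\gamma$. Step 2 above then gives $\PP(\widehat t>\Delta+3d)\le1/(8\gamma^2)$. If $\Delta\le\gamma$, the display also gives $\PP(\widehat t\le\Delta)\le1/(2\gamma)$.
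\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-lb}]
For (i), consider the events $\{\Delta<T\le\Delta+d\}$ with $\Delta=\Delta_0+id$ and $0\le i<\lceil\Delta_0/d\rceil$. They are disjoint, so one of them has $P_0$-probability at most $\alpha d/\Delta_0$. Apply Lemma~\ref{lem-prior} to it, with the times $\Delta+1,\ldots,\Delta+d$. The event depends only on the first $\Delta+d$ networks. Its probability under $P_D$ therefore equals its probability under a permanent change from $\Theta_0$ to $\Theta_0+D$ after time $\Delta$.

For (ii), apply Lemma~\ref{lem-prior} to $\{T<\infty\}$, with the times $1,\ldots,\Delta$. Here $P_D$ itself belongs to $\mathcal P_\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-minimax}]
\textbf{Step 1: part (i).} The upper bound follows from \eqref{eq-delay}, as $\log(\Delta/\alpha)\le2L$. For the lower bound, note that $d^*\ge1$, and let $d$ be any integer with $1\le d\le c'\underline d$, where $c'$ is small. Then $d\le\overline d\le\sqrt{\Delta_0}$, so $\log\{\Delta_0/(\alpha d)\}\ge L/2$ and Proposition~\ref{prop-lb}(i) applies. Its bound is at most $15(d/\Delta_0)^{1/4}\le15C^{-1/4}<1/2$. Hence $d^*>d$.

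\textbf{Step 2: reductions for part (ii).} Let $r_0=(r/\kappa_0)^{2/3}$. If $r_0\ge\min\{r,\sqrt L\}$, then $\overline d\le\underline d$ and part (i) suffices. So assume that $r_0<\min\{r,\sqrt L\}$. Then $\kappa_0^2>1/r$ and $\lpsi(L)\ge nr_0+\sqrt{nrL}+L$.

Given a change $D$, choose $\mathcal C$ with $|D^{\mathcal C}|^2\ge\kappa^2/4$, and apply Lemma~\ref{lem-struct} to $M=D_{\mathcal C\times\mathcal C^c}/\rho$. Exchanging $\mathcal C$ and $\mathcal C^c$ if necessary, assume that $R_2\le R_1$. Then $R_2^3\lessapprox kR_1R_2\lessapprox r_0^3$. If the resulting bound $C\log^C(2r)\,r_0$ on $R_2$ exceeds $r$, then $\overline d\lessapprox\underline d$ and part (i) again suffices. We may therefore assume that $R_2\le r\le\frac12\log n$.

\textbf{Step 3: families of subspaces.} We define at most $r^2+1$ finite families of subspaces of $\Sym$, none of which depends on $D$. For each family, let $N$ bound the dimension of its members, and let $H$ be the logarithm of $r^2+1$ times its size.

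The first family has one member for each partition of the nodes into at most $2e^{r_0}$ classes, namely the matrices that are constant off the diagonal on the resulting blocks. It has $N\le4n$ and $H\le Cnr_0$. If $R_1\le r_0$, some member contains the symmetric extension of the matrix $W$ of Lemma~\ref{lem-struct}. Its projection then satisfies $|\Pi D|\gtrapprox\rho\|M\|_\F\ge\kappa/2$.

The other families are indexed by $(k,R_2)\in\{1,\ldots,r\}^2$. A member is specified by a set $\mathcal C$, a partition of $\mathcal C^c$ into at most $e^{R_2}$ classes, and an orthogonal projection $\Pi'$ of rank at most $k$ onto class-constant vectors. It consists of the matrices supported between $\mathcal C$ and $\mathcal C^c$ whose $\mathcal C\times\mathcal C^c$ block has all its rows in the range of $\Pi'$. We take $\Pi'$ from an $\varepsilon$-net, in operator norm, of such projections. The class-constant vectors have dimension at most $e^{R_2}\le\sqrt n$, so the net needs at most $(3/\varepsilon)^n$ points.

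The projection $\Pi_W$ onto the row space of $W$ satisfies $\|M\Pi_W\|_\F\gtrapprox\|M\|_\F$. For a suitable $\varepsilon\gtrapprox1$, the nearest net point therefore gives a member with $|\Pi D|=\rho\|M\Pi'\|_\F\gtrapprox\kappa$. This family has $N\le nk$ and $H\lessapprox nR_2\lessapprox nr_0$. If $R_1>r_0$, then $kR_2\lessapprox r_0^2$, so $\sqrt{NH}\lessapprox nr_0$.

In both cases, some family has a member with $|\Pi D|\gtrapprox\kappa$ and satisfies
\begin{equation}\label{eq-cost}
\sqrt{N(H+x)}+H+x\lessapprox nr_0+\sqrt{nrx}+x\qquad\mbox{for all }x>0 .
\end{equation}

\textbf{Step 4: the procedure.} Use a single block length $h=\lceil C_\alpha\log^C(2r)\,\underline d\rceil$. If $h>\overline d$, part (i) suffices, so we may assume that $2h\le\Delta_0$. At time $mh$, $m\ge5$, put $x=\log(m^2/\alpha)$. For every member of every family, form the matrix $W$ of Lemma~\ref{lem-sub} with $y=H+x$, and stop if $B(W)>y$.

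By Lemma~\ref{lem-null}, the probability of a false alarm is at most $\alpha\sum_{m\ge5}m^{-2}\le\alpha/4$. At $m=\lfloor\Delta/h\rfloor+3$ we have $x\le CL$. By \eqref{eq-cost} and Lemma~\ref{lem-sub} with $\beta=\alpha/4$, the stopping criterion is met at this time with probability at least $1-\alpha/2$. Hence $d^*\le3h$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8.

Bartlett, P., Boucheron, S. and Lugosi, G. (2002). Model selection and error estimation. \emph{Machine Learning} 48.

Bhattacharyya, S., Chatterjee, S. and Mukherjee, S. S. (2020). Consistent detection and optimal localization of all detectable change-points in piecewise stationary arbitrarily sparse network-sequences. arXiv:2009.02112.

Carpentier, A. and Nickl, R. (2015). On signal detection and confidence sets for low rank inference problems. arXiv:1507.03829.

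Chen, Y., Wang, T. and Samworth, R. J. (2022). High-dimensional, multiscale online changepoint detection. \emph{J. R. Stat. Soc. B} 84.

Enikeeva, F. and Klopp, O. (2021). Change-point detection in dynamic networks with missing links. arXiv:2106.14470.

Fan, Y., Liu, J., Lv, J. and Sun, A. (2025). MOSAIC: minimax-optimal sparsity-adaptive inference for change points in dynamic networks. arXiv:2509.06303.

Feige, U. and Ofek, E. (2005). Spectral techniques applied to sparse random graphs. \emph{Random Structures Algorithms} 27.

Friedman, J., Kahn, J. and Szemer\'edi, E. (1989). On the second eigenvalue of random regular graphs. \emph{Proc. 21st STOC}.

Ghoshdastidar, D., Gutzeit, M., Carpentier, A. and von Luxburg, U. (2020). Two-sample hypothesis testing for inhomogeneous random graphs. \emph{Ann. Statist.} 48.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} 33.

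Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. \emph{IEEE Trans. Inform. Theory} 44.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{Proc. 28th COLT}.

Lorden, G. (1971). Procedures for reacting to a change in distribution. \emph{Ann. Math. Statist.} 42.

Maurey, B. (1991). Some deviation inequalities. \emph{Geom. Funct. Anal.} 1.

Moen, P. A. J. (2025). A grid-based methodology for fast online changepoint detection. arXiv:2504.09573.

Page, E. S. (1954). Continuous inspection schemes. \emph{Biometrika} 41.

Pisier, G. (1989). \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press.

Rothvoss, T. (2014). A direct proof for Lovett's bound on the communication complexity of low rank matrices. arXiv:1409.6366.

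Saha, A. and Ramdas, A. (2026). Non-partitioned e-detectors for nonparametric sequential change detection. arXiv:2607.28322.

Wang, D., Yu, Y. and Rinaldo, A. (2021). Optimal change point detection and localization in sparse dynamic networks. \emph{Ann. Statist.} 49.

Xu, H., Dubey, P. and Yu, Y. (2021). Online network change point detection with missing values and temporal dependence. arXiv:2110.06450, version of 2023.

Yu, Y., Madrid Padilla, O. H., Wang, D. and Rinaldo, A. (2021). Optimal network online change point localisation. arXiv:2101.05477.
\par}

\end{document}
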